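\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Wc}{W_{c}}
\newcommand{\Wno}{W_{\bar o}}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\dimv}{\underline{dim}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\title{\bf Quiver Semistability from a Single System of Linear Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Murota and Soma showed that one can decide the $\sigma$-semistability of a real or complex quiver representation, and find a maximizer in King's criterion, in time polynomial in the input size and the largest absolute value of $\sigma$.
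They assume that the quiver is acyclic apart from at most one self-loop per vertex, and that $\sigma$ is nonzero and of one sign at the self-loops.
Their proof is a reduction to algorithms based on operator scaling.
We give a short proof that calls no algorithm other than Gaussian elimination and needs neither assumption.
We write down one homogeneous linear system for a vector of polynomials and read off the maximizer from the coefficients of its solutions.
The analysis consists of counting the roots of a Wronskian and counting dimensions.
\end{abstract}

\section{Introduction}\label{sec:intro}
The controllability of a linear time-invariant (LTI) system is decided by the rank of one explicit matrix, and the same matrix yields the controllable subspace.
Controllability is also an instance of King's $\sigma$-semistability of quiver representations~\cite{King,Bader}.
Murota and Soma~\cite{MS} used this connection to study networked LTI systems, whose local dynamics appear as self-loops.
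This led them to ask for the complexity of $\sigma$-semistability in the presence of self-loops.

Their main theorem on this question~\cite[Theorem~4.1]{MS} concerns a quiver $Q$ that has at most one self-loop at each vertex and no other directed cycles, and an integer weight $\sigma$ that is positive at all vertices with self-loops or negative at all of them.
Given a real or complex representation $V$, it decides $\sigma$-semistability and finds a subrepresentation $W$ maximizing $\sigma(\dimv W)$, in time polynomial in the size of $Q$ and $V$ and in $\|\sigma\|_\infty$.

The proof in~\cite{MS} replaces each self-loop by parallel arcs carrying its powers and then calls the algorithms of Iwamasa, Oki, and Soma~\cite{IOS} for acyclic quivers.
Most of the work lies inside this call.
Those algorithms rest on a reduction to the generalized Kronecker quiver, on the analysis of operator scaling with specified marginals, and on the shrunk subspace algorithm of Franks, Soma, and Goemans~\cite{FSG}.
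We show that one explicit matrix suffices, as it does for controllability.

\subsection{Our contributions}
We prove the theorem for every finite quiver and every integer weight (Theorem~\ref{thm:main}).
The only results we quote are King's criterion over $\C$ and the polynomial running time of Gaussian elimination.
The proof has two steps.

\paragraph{A penalty in place of the gadget.}
A subspace $U$ is invariant under an idempotent $P$ exactly when the nonnegative integer $\dim PU+\dim(I-P)U-\dim U$ is zero.
Using these integers as penalties, we turn King's criterion into an unconstrained problem over the subspaces of one vector space (Lemma~\ref{lem:penalty}).
A self-loop is treated like any other arc, so there are no matrix powers and no cases according to the sign of $\sigma$.
The new problem is King's criterion for a star quiver, which is acyclic.
Thus, if the algorithms of~\cite{IOS} are taken for granted, this lemma alone replaces the reduction in~\cite{MS}.

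\paragraph{A linear system in place of operator scaling.}
We solve the star problem directly.
Consider the vector polynomials of bounded degree whose image under the $s$th arc vanishes to a prescribed order at $x=s$, for every $s$.
Two short lemmas show that their coefficients span the minimum maximizer (Lemmas~\ref{lem:wronskian} and~\ref{lem:star}).
No iteration, convergence analysis, or rounding is involved.
As in~\cite{MS}, the running time is polynomial in $\|\sigma\|_\infty$ rather than in its bit length.
The linear system is large, and we do not claim a faster algorithm.

\paragraph{Networked LTI systems.}
The Kalman-type decomposition and its algorithm~\cite[Theorems~3.15 and~3.18]{MS} involve only weights of one sign, and their original proofs are already elementary.
As a complement, we derive them by a standard one-pass closure computation, which saves a factor of the total state dimension in the iteration cost (Proposition~\ref{prop:kalman}).

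\subsection{Related work}
For the generalized Kronecker quiver, maximization in King's criterion is the noncommutative rank problem, which Ivanyos, Qiao, and Subrahmanyam~\cite{IQS} solved constructively.
Chindris and Kline~\cite{CK}, Huszar~\cite{Huszar}, and Cheng~\cite{Cheng} applied algorithms for this problem to bipartite and acyclic quivers.
Their running times depend on the number of paths, a dependence removed in~\cite{IOS}.
The theorem of~\cite{MS} includes the Kronecker case, so any proof must either quote or contain such an algorithm.
Ours contains one.

Our first step combines two known devices.
Eliminating cycles by doubling vertices and adding a large weight appears in Domokos~\cite[Section~2]{Domokos}, who builds on work of Derksen and Weyman.
Encoding a linear map by its graph, so as to obtain a configuration of subspaces, goes back at least to Gelfand and Ponomarev~\cite{GP}.

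The method of our second step comes from subspace designs.
The Wronskian root count in Lemma~\ref{lem:wronskian} is the argument of Guruswami and Kopparty~\cite{GK}.
Brakensiek, Chen, Dhar, and Zhang~\cite{BCDZ}, building on Levi, Mosheiff, and Shagrithaya~\cite{LMS}, used subspace designs to test dimension inequalities of the kind considered here.
Starting from their algorithm, Chatterjee, Ghosh, Gurjar, Raj, and Thierauf~\cite{CGGRT} placed bipartite matching and noncommutative rank in NC.
Kopparty and Saraf~\cite{KS} gave a simpler form of the matching criterion.
The idea of testing subspace inequalities by the rank of an explicit system of vanishing conditions belongs to this line of work.
What we add is the penalty that brings an arbitrary quiver into this form, and an induction on the degree showing that the solutions of the system span the exact maximizer.

\paragraph{Organization of this paper.}
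Section~\ref{sec:pre} fixes notation.
Section~\ref{sec:main} proves the main theorem.
Section~\ref{sec:kalman}, which is independent of it, treats networked LTI systems.

\section{Preliminaries on quiver representations and Wronskians}\label{sec:pre}
Let $\F$ be $\R$ or $\C$.
Let $Q=(Q_0,Q_1)$ be a finite quiver, in which an arc $a$ goes from $ta$ to $ha$.
A \emph{representation} $V$ consists of spaces $V(i)=\F^{\alpha(i)}$ and matrices $V(a)\colon V(ta)\to V(ha)$.
We put $|\alpha|=\sum_i\alpha(i)$ and assume $|\alpha|\ge1$.
A \emph{subrepresentation} $W\le V$ is a family of subspaces $W(i)\le V(i)$ with $V(a)W(ta)\le W(ha)$ for all arcs.
For a weight $\sigma\colon Q_0\to\Z$, write $\sigma(\dimv W)=\sum_i\sigma(i)\dim W(i)$ and $\|\sigma\|_\infty=\max_i|\sigma(i)|$.

An element $g\in\prod_i\GL(\alpha(i);\F)$ acts on a pair $(V,z)$, $z\in\F$, by
\[
V(a)\mapsto g_{ha}V(a)g_{ta}^{-1},\qquad z\mapsto z\prod_i\det(g_i)^{\sigma(i)}.
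\]
We call $V$ \emph{$\sigma$-semistable} if the closure of the orbit of $(V,1)$ has no point with $z=0$.

\begin{lemma}[King's criterion~\cite{King}]\label{lem:king}
For $\F=\C$, the $\sigma$-semistability of $V$ is equivalent to the conditions $\sigma(\dimv V)=0$ and $\sigma(\dimv W)\le0$ for all $W\le V$.
\end{lemma}

Let $R\le\F[x]$ be a space of polynomials with basis $p_1,\dots,p_r$.
Its \emph{Wronskian} is the determinant of the $r\times r$ matrix whose $j$th column is $(p_j,p_j',\dots,p_j^{(r-1)})^\top$.
A change of basis multiplies it by a nonzero constant.
It is a classical fact that the Wronskian is a nonzero polynomial.
Indeed, if the $p_j$ are chosen monic of distinct degrees $d_j$, its coefficient in degree $\sum_jd_j-\binom r2$ is the Vandermonde determinant of $d_1,\dots,d_r$.

Finally, Gaussian elimination finds ranks and bases of kernels with polynomially many arithmetic operations, and with polynomial bit complexity for rational matrices~\cite[Section~3.3]{Schrijver}.
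The latter extends to $\Q(\sqrt{-1})$ by separating real and imaginary parts.

\section{On semistability in arbitrary quivers}\label{sec:main}
In this section, we prove the following theorem, which contains~\cite[Theorem~4.1]{MS}.

\begin{theorem}\label{thm:main}
Let $Q$ be a finite quiver, $\sigma\colon Q_0\to\Z$ a weight, and $V$ a representation of $Q$ over $\F=\R$ or $\C$ with dimension vector $\alpha$.
One can deterministically decide whether $V$ is $\sigma$-semistable, and find the inclusion-wise minimum subrepresentation $W\le V$ over $\F$ that maximizes $\sigma(\dimv W)$, with a number of arithmetic operations polynomial in $|Q_0|+|Q_1|$, $|\alpha|$, and $\|\sigma\|_\infty$.
If the entries of $V$ lie in $\Q$ or $\Q(\sqrt{-1})$, the bit complexity is polynomial in these parameters and the bit length of $V$.
\end{theorem}

Section~\ref{subsec:penalty} reduces the problem to maximizing a function of the form
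\begin{equation}\label{eq:star}
\varphi(U)=c\dim U-\sum_{s=1}^q c_s\dim T_sU
\end{equation}
over all subspaces $U\le\F^n$, where $T_1,\dots,T_q\in\F^{n\times n}$ and $c,c_1,\dots,c_q$ are positive integers.
This is the maximization in King's criterion for a star quiver with weight $c$ at the center and $-c_s$ at the leaves.
Section~\ref{subsec:star} finds the maximizer, and Section~\ref{subsec:alg} completes the proof.

\subsection{Reduction to star quivers}\label{subsec:penalty}
Let $X=\bigoplus_iV(i)$, and let $e_i\colon X\to X$ be the projection onto $V(i)$.
Extend each $V(a)$ by zero to an endomorphism of $X$.
We identify a subrepresentation $W$ with $\bigoplus_iW(i)$.
The subrepresentations are then the subspaces of $X$ invariant under all $e_i$ and all $V(a)$.

Let $\mathcal P$ be the following list of $k=|Q_0|+|Q_1|+2$ idempotent linear maps on $X\oplus X$, where $i\in Q_0$ and $a\in Q_1$:
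\begin{align*}
P_i(u,v)&=(e_iu,0), & P_+(u,v)&=(u,u),\\
P_a(u,v)&=(u+V(a)v,0), & P_-(u,v)&=(v,v).
\end{align*}
Put $M=\|\sigma\|_\infty|\alpha|+1$, and for $U\le X\oplus X$ define
\begin{equation}\label{eq:penalty}
\varphi(U)=\sum_{i\in Q_0}\sigma(i)\dim P_iU-M\sum_{P\in\mathcal P}\bigl(\dim PU+\dim(I-P)U-\dim U\bigr).
\end{equation}
This has the form~\eqref{eq:star} with $n=2|\alpha|$, $q=2k$, and $c=kM$.
The maps $T_s$ are the $P$ and the $I-P$.
The coefficient $c_s$ is $M-\sigma(i)$ for $P_i$ and is $M$ for the others.

\begin{lemma}\label{lem:penalty}
The maximizers of~\eqref{eq:penalty} are exactly the spaces $W\oplus W$, where $W$ is a subrepresentation of $V$ maximizing $\sigma(\dimv W)$.
\end{lemma}
\begin{proof}
For an idempotent $P$ we have $U\le PU\oplus(I-P)U$, with equality if and only if $PU\le U$.
The first sum in~\eqref{eq:penalty} is less than $M$.
Hence $\varphi(U)<0=\varphi(\{0\})$ unless $U$ is invariant under all of $\mathcal P$.

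Let $U$ be invariant.
Invariance under $\sum_iP_i\colon(u,v)\mapsto(u,0)$ gives $U=W\oplus W'$ with $W,W'\le X$.
Invariance under $P_+$ and $P_-$ gives $W=W'$, and invariance under the $P_i$ and $P_a$ says that $W$ is a subrepresentation.
Conversely, for every subrepresentation $W$, the space $W\oplus W$ is invariant and $\varphi(W\oplus W)=\sigma(\dimv W)$.
\end{proof}

\subsection{Star quivers and vector polynomials}\label{subsec:star}
Consider any function~\eqref{eq:star}, and put $L=qn^2+1$ and $d=Lc$.
We view $f\in\F[x]^n$ as a polynomial with coefficients in $\F^n$.
For $j\ge0$, define
\begin{align*}
K_j&=\{f\in\F[x]^n : \deg f<j,\ \text{and $(x-s)^{Lc_s+n}$ divides $T_sf$ for $s=1,\dots,q$}\},\\
U_j&=\text{the span in $\F^n$ of all coefficients of all $f\in K_j$},\\
\varphi_j(U)&=j\dim U-L\sum_{s=1}^qc_s\dim T_sU.
\end{align*}
Thus $K_0=\{0\}$, $\{0\}=U_0\le U_1\le\cdots$, and $\varphi_d=L\varphi$.
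We shall show that $U_d$ maximizes $\varphi$.
The key point is that adding $U_{j+1}$ to a subspace never decreases $\varphi_j$.

\begin{lemma}\label{lem:wronskian}
For every $j\ge0$ and every subspace $Z\le\F^n$, we have $\varphi_j(Z+U_{j+1})\ge\varphi_j(Z)$.
\end{lemma}
\begin{proof}
We add the coefficients of the members of a basis of $K_{j+1}$, one polynomial at a time.
So it suffices to show $\varphi_j(Y)\ge\varphi_j(Z)$ when $Y$ is spanned by $Z$ and the coefficients of a single $f\in K_{j+1}$.
With $r=\dim Y-\dim Z$ and $r_s=\dim T_sY-\dim T_sZ$, the claim is
\begin{equation}\label{eq:roots}
\sum_sLc_sr_s\le jr.
\end{equation}
We may assume $r\ge1$.
Let $\Lambda$ be the $r$-dimensional space of linear forms on $Y$ that vanish on $Z$.
Applying $\lambda\in\Lambda$ to each coefficient of $f$ gives a polynomial $\lambda(f)\in\F[x]$ of degree at most $j$.
The map $\lambda\mapsto\lambda(f)$ is injective, because $Z$ and these coefficients span $Y$.
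Its image $R$ therefore has dimension $r$, and the Wronskian $w$ of $R$ is nonzero of degree at most $jr$.

Fix $s$.
The forms $\mu\circ T_s$, where $\mu$ is a linear form on $T_sY$ vanishing on $T_sZ$, make up an $r_s$-dimensional subspace of $\Lambda$.
Each $\mu(T_sf)$ is a linear combination of the entries of $T_sf$.
Hence $R$ has a basis in which $r_s$ members are divisible by $(x-s)^{Lc_s+n}$.
As $r\le n$, their columns in the Wronskian matrix are divisible by $(x-s)^{Lc_s}$.
So $w$ vanishes to order at least $Lc_sr_s$ at $x=s$.
Summing over $s$ gives~\eqref{eq:roots}.
\end{proof}

\begin{lemma}\label{lem:star}
The subspace $U_d$ maximizes $\varphi$ and is contained in every maximizer.
\end{lemma}
\begin{proof}
We bound $\dim K_d$ from both sides.
First, $\dim K_j\le\varphi_j(U_j)$ for all $j$.
For $j=0$ both sides are zero.
Taking the coefficient of $x^j$ is a linear map $K_{j+1}\to U_{j+1}$ with kernel $K_j$.
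By induction and Lemma~\ref{lem:wronskian} with $Z=U_j$,
\[
\dim K_{j+1}\le\varphi_j(U_j)+\dim U_{j+1}\le\varphi_j(U_{j+1})+\dim U_{j+1}=\varphi_{j+1}(U_{j+1}).
\]

Next, let $Z\le\F^n$ be arbitrary.
The polynomials $f$ of degree less than $d$ with coefficients in $Z$ form a space of dimension $d\dim Z$.
Such an $f$ lies in $K_d$ if, for each $s$, the first $Lc_s+n$ Taylor coefficients of $T_sf$ at $x=s$ vanish.
These coefficients lie in $T_sZ$.
Therefore
\[
L\varphi(U_d)\ge\dim K_d\ge d\dim Z-\sum_s(Lc_s+n)\dim T_sZ\ge L\varphi(Z)-qn^2.
\]
Since $\varphi$ is integer-valued and $L>qn^2$, we get $\varphi(U_d)\ge\varphi(Z)$.

Finally, Lemma~\ref{lem:wronskian} with $j=d-1$ reads $L\varphi(Z+U_d)-L\varphi(Z)\ge\dim(Z+U_d)-\dim Z$.
If $Z$ is a maximizer, the left side is at most zero, so $U_d\le Z$.
\end{proof}

\subsection{The algorithm}\label{subsec:alg}
Take the data $T_s,c_s,c$ given by~\eqref{eq:penalty}.
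Writing $f=\sum_{j<d}f_jx^j$, we see that $K_d$ is the solution space of
\begin{equation}\label{eq:system}
\sum_{\ell\le j<d}\binom j\ell s^{\,j-\ell}\,T_sf_j=0\qquad(1\le s\le q,\quad 0\le\ell<Lc_s+n).
\end{equation}
The algorithm is as follows.
\begin{enumerate}
\item Compute a basis of the solution space of~\eqref{eq:system}.
\item For each $i\in Q_0$, output the span $W(i)$ of the vectors $e_iu$, where $(u,v)\in X\oplus X$ runs over the coefficients $f_j$ of the basis solutions.
\item Declare $V$ to be $\sigma$-semistable if and only if $\sigma(\dimv V)=0$ and~\eqref{eq:system} has only the zero solution.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{[Maximizer]}
By Lemmas~\ref{lem:penalty} and~\ref{lem:star}, $U_d=W\oplus W$, where $W$ is the minimum subrepresentation maximizing $\sigma(\dimv W)$.
This is the output of Step~2.

\emph{[Decision]}
The inequalities in King's criterion hold if and only if the zero subrepresentation is a maximizer.
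This means $W=\{0\}$, or equivalently $K_d=\{0\}$.
So Step~3 is correct over $\C$ by Lemma~\ref{lem:king}.

Let $\F=\R$.
The system~\eqref{eq:system} has the same rank over $\R$ and over $\C$.
If Step~3 accepts, then $V$ is semistable over $\C$, and hence over $\R$, since the real orbit lies in the complex one.
Suppose that it rejects.
If $\sigma(\dimv V)\ne0$, the elements $g_i=\tau I$ fix $V$ and send $z$ to $0$ as $\tau\to0$ or $\tau\to\infty$.
Otherwise $\sigma(\dimv W)>0$.
Let $g_i$ act as $\tau$ on $W(i)$ and as the identity on a complement.
This multiplies the off-diagonal block of each block triangular matrix $V(a)$ by $\tau$, fixes the diagonal blocks, and multiplies $z$ by $\tau^{\sigma(\dimv W)}$.
Letting $\tau\to0$ gives a limit with $z=0$.
In both cases $V$ is not semistable.

\emph{[Complexity]}
We have $L=O(k|\alpha|^2)$, $d=LkM$, and $c_s\le2M$.
So~\eqref{eq:system} has $O(k^2|\alpha|^3M)$ equations and unknowns.
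Each of its coefficients is an entry of some $T_s$ times an integer of absolute value at most $(q+1)^d$, which has polynomially many bits.
Step~1, and the extraction of bases in Step~2, are Gaussian eliminations on matrices of polynomial size.
This gives both bounds.
\end{proof}

\section{Kalman-type decomposition for networked LTI systems}\label{sec:kalman}
In this section, we treat the control-theoretic results mentioned in Section~\ref{sec:intro}.
A networked LTI system $\Sigma$ consists of a real representation $V$ of a quiver $Q$ with one self-loop at each vertex, together with matrices $B(i)\in\R^{\alpha(i)\times m(i)}$ and $C(i)\in\R^{p(i)\times\alpha(i)}$.
The self-loops carry the local dynamics, and $m(i)$ and $p(i)$ may be zero.
Extend the action of Section~\ref{sec:pre} by $B(i)\mapsto g_iB(i)$ and $C(i)\mapsto C(i)g_i^{-1}$.
Following~\cite{MS}, call $\Sigma$ \emph{network-respecting controllable} if it is semistable under this action for $\sigma\equiv-1$, and \emph{network-respecting observable} if it is semistable for $\sigma\equiv1$.
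Let $\Wc$ be the smallest subrepresentation with $\im B(i)\le\Wc(i)$ for all $i$, and let $\Wno$ be the largest one with $\Wno(i)\le\ker C(i)$ for all $i$.

\begin{proposition}\label{prop:kalman}
For a networked LTI system $\Sigma$, the following hold.
\begin{enumerate}
\item Each $V(i)$ has a basis in four parts, with parts $1,2$ spanning $\Wc(i)$ and parts $1,3$ spanning $\Wno(i)$. In these bases all $V(a)$, $B(i)$, and $C(i)$ have the respective forms
\[
\begin{bmatrix}*&*&*&*\\O&*&O&*\\O&O&*&*\\O&O&O&*\end{bmatrix},\qquad
\begin{bmatrix}{*}\\{*}\\O\\O\end{bmatrix},\qquad
\begin{bmatrix}O&*&O&*\end{bmatrix}.
\]
\item One can compute $\Wc$ with
\[
O\Bigl(\sum_{i\in Q_0}m(i)\alpha(i)\min\{m(i),\alpha(i)\}+\sum_{a\in Q_1}\alpha(ha)\alpha(ta)\bigl(\alpha(ha)+\alpha(ta)\bigr)\Bigr)
\]
arithmetic operations, $\Wno$ within the same bound with $p$ in place of $m$, and the bases within the sum of the two. For rational input the bit complexity is polynomial.
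\item $\Sigma$ is network-respecting controllable if and only if $\Wc=V$, and network-respecting observable if and only if $\Wno=\{0\}$.
\end{enumerate}
\end{proposition}
\begin{proof}
\emph{[1]}
Extend a basis of $\Wc(i)\cap\Wno(i)$ to a basis of each of the two spaces, and extend the union to a basis of $V(i)$.
The zero blocks restate the defining inclusions of $\Wc$ and $\Wno$.

\emph{[2]}
We use the spinning procedure of computational representation theory~\cite{Parker}.
Put the columns of all $B(i)$ in a queue.
When a vector $v\in V(i)$ leaves the queue, discard it if it is in the span of the vectors kept at $i$.
Otherwise keep it, and append $V(a)v$ for every arc $a$ leaving $i$.
The kept vectors lie in $\Wc$ and finally span a subrepresentation containing every $\im B(i)$, so they form bases of $\Wc$.

Maintain an echelon form of the kept vectors at each vertex.
Each column of $B(i)$ is tested against at most $\min\{m(i),\alpha(i)\}$ vectors.
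At most $\alpha(ta)$ vectors cross an arc $a$, and each costs $O(\alpha(ha)\alpha(ta))$ to form and $O(\alpha(ha)^2)$ to test.
Every queued vector is an input column multiplied by at most $|\alpha|$ matrices $V(a)$, so the eliminations are applied to vectors of polynomial bit length.
The space $\Wno$ is the orthogonal complement of $\Wc$ for the transposed system, which has arcs $V(a)^\top$, inputs $C(i)^\top$, and outputs $B(i)^\top$.
Complements and basis extensions cost $O(\alpha(i)^3)$ at $i$, which is the term of the self-loop.

\emph{[3]}
Suppose $\Wc=V$, and let $D$ be the product over $i$ of the determinants of the kept bases.
With the paths and columns that produced these vectors held fixed, $D$ is a polynomial in the system matrices, and $D(g\cdot\Sigma)=D(\Sigma)\prod_i\det g_i$.
For $\sigma\equiv-1$, the function $zD$ is thus a nonzero constant on the orbit closure of $(\Sigma,1)$, so $z\neq0$ there.
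If $\Wc\ne V$, let $g_i$ be the identity on $\Wc(i)$ and $\tau^{-1}$ on a complement.
As $\tau\to0$, the system $g\cdot\Sigma$ converges and $z\to0$.
Observability follows by transposing the system and replacing $g_i$ by $(g_i^\top)^{-1}$.
\end{proof}

\end{document}
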